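\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,parskip}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ESS}{\mathrm{ESS}}
\newcommand{\I}{\mathcal{I}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{Lugsail estimators and the minimax rate\\ for effective sample size in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multivariate effective sample size is a standard criterion for terminating Markov chain Monte Carlo. It depends on the determinant of a time-average covariance matrix, and plug-in estimators, lugsail or not, can overstate it by an amount that grows with the dimension $p$. We show that the estimation problem itself becomes easier as $p$ grows. For a run of $N$ correlation times, with maximal correlations decaying at polynomial order $q$, the minimax relative error is of order $N^{-1/2}+(Np)^{-q/(2q+1)}$ for all $p$ up to a multiple of $N/\log^2N$. We require fourth moments, but no sparsity and no bound on the condition number. For Gaussian processes the first term disappears, over nearly the same range of $p$. Once $p$ exceeds a multiple of $N$, no estimator is consistent. The optimal estimator combines zero lugsail batch means estimators across batch sizes, and it works even when these are singular or indefinite. The same tools give confidence ellipsoids with asymptotically exact coverage.
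\end{abstract}

\section{Introduction}

Output analysis for steady-state simulation and Markov chain Monte Carlo (MCMC) rests on the time-average covariance matrix $\Sigma=\sum_s R(s)$, where $R(s)$ is the lag-$s$ covariance of the $p$-dimensional output. The decision to stop usually depends on $\Sigma$ only through its determinant $|\Sigma|$. This is true of the fixed-volume rules of \citet{gw}, and of the effective sample size of \citet{vfj},
\[
\ESS=n\left(\frac{|\Lambda|}{|\Sigma|}\right)^{1/p},\qquad \Lambda=R(0).
\]
An overestimate of the ESS ends the simulation too soon. \citet{vf} introduced lugsail lag windows to prevent this, by removing or reversing the negative bias of the usual estimators of $\Sigma$. Bandwidths for these windows are studied by \citet{kf}.

That theory holds $p$ fixed. Since the log-determinant is concave, noise in an estimator of $\Sigma$ produces a further upward bias in the ESS. This bias is proportional to $p$, and lugsail windows increase it. Smaller batches reduce the noise but bring back the bias of the window. One might conclude that a high-dimensional ESS can be trusted only after a very long run. We ask how accurately any estimator can determine it.

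Let $N$ be the run length divided by the correlation time. Table~\ref{tab:rates} gives the answer. At $p=1$ and polynomial mixing it is the classical rate for a spectral density at a point \citep[see][]{sam}. The rate then \emph{improves} with the dimension, and it is parametric once $p\ge N^{1/(2q)}$. It remains parametric until $p$ is within a factor $\log^2N$ of the point at which estimation becomes impossible. For Gaussian processes the rate is the one that $Np$ scalar observations would give, although the dependence between coordinates is unknown. By comparison, plug-in batch means (BM) estimators have a worst-case systematic error of order at least $(p/N)^{q/(q+1)}$.

\begin{table}[h]
\centering
\caption{Minimax relative error for the ESS (Theorems~\ref{thm:upper} and~\ref{thm:lower}).}
\label{tab:rates}
\begin{tabular}{|l|l|l|}
\hline
& Mixing of order $q$ & Geometric mixing\\ \hline
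General, $p\le cN/\log^2N$ & $N^{-1/2}+(Np)^{-q/(2q+1)}$ & $N^{-1/2}+\{\log N/(Np)\}^{1/2}$\\
Gaussian, $p\le N/\log^6N$ & $(Np)^{-q/(2q+1)}$ & $\{\log N/(Np)\}^{1/2}$\\
General, $p\ge CN$ & no consistent estimator & no consistent estimator\\ \hline
\end{tabular}
\end{table}

Existing work in growing dimension has different aims. \citet{pyz} obtain Gaussian approximations and covariance estimates for high-dimensional MCMC, and \citet{lsf} estimate large long-run covariance matrices. Both concern the whole matrix. \citet{lr} study spectral statistics of Gaussian series with independent components. The closest result we know is that of \citet{clz}, who find the optimal estimator of a log-determinant from independent normal vectors. Their bias correction relies on the Wishart distribution and needs more vectors than dimensions. Batch means are neither independent nor normal, and at the optimal batch size there may be far fewer than $p$ of them.

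Our estimator expands the log-determinant around a pilot estimate and estimates the terms of the expansion from separate parts of the run. For independent data this idea appears in \citet{kl}, and unbiased estimates of traces of powers appear in \citet{kv}. Under dependence no single batch size suits all the terms. We resolve each factor into dyadic batch sizes and retain a product only when the \emph{product} of its batch sizes is small. Such hyperbolic truncation was used for higher-order influence functions by \citet{rob}. It succeeds here because of two moment bounds for BM estimators whose dependence on $p$ is sharp enough to give the minimax rate.

\section{Effective sample size}\label{sec:ess}

Let $\{Y_t\}$ be a strictly stationary process in $\mathbb R^p$ with unknown mean $\mu$, observed for $t=1,\dots,n$. Write $\ESS=ne^{-\theta}$, where
\[
\theta=\frac1p\log|\Sigma|-\frac1p\log|\Lambda| .
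\]
A small absolute error in $\theta$ is a relative error of the same size in the ESS.

We use $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\xi\|_r=(\E|\xi|^r)^{1/r}$ for a scalar random variable. Let $\rho(s)$ be the largest correlation between a square integrable function of $\{Y_t:t\le0\}$ and one of $\{Y_t:t\ge s\}$. Let $\beta(s)$ be the total variation distance between the joint law of these two collections and the product of their laws.

\begin{assumption}\label{ass}
There are $q\in(1,\infty]$, $\kappa<\infty$, and an integer $\tau\ge1$, with $N=n/\tau\ge3$, such that the following hold.
\begin{enumerate}[(a)]
\item $\rho(s\tau)\le s^{-q}$ for $s=1,2,\dots$. When $q=\infty$, the right side is read as $e^{-s}$.
\item $\Lambda$ and $\Sigma$ are positive-definite, and for all $u\in\mathbb R^p$,
\[
\|u^T(Y_1-\mu)\|_4\le\kappa\,(u^T\Lambda u)^{1/2},\qquad
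\Big\|\sum_{t=1}^{\tau}u^T(Y_t-\mu)\Big\|_4\le\kappa\,(\tau\,u^T\Sigma u)^{1/2}.
\]
\item $\beta(\lceil n/\log^5N\rceil)\le1/N$.
\end{enumerate}
\end{assumption}

Both $\theta$ and Assumption~\ref{ass} are unchanged by invertible affine maps of $Y_t$, so $\Lambda$ is arbitrary. Any function of a reversible Markov chain with absolute spectral gap $\gamma$ satisfies (a) with $q=\infty$ and $\tau=\lceil1/\gamma\rceil$. Part (b) bounds the kurtosis of one-dimensional projections. Part (c) asks for mixing in total variation only at a lag nearly as long as the run. Since $e^{-s}\le s^{-2}$, the case $q=\infty$ is contained in the case $q=2$.

Throughout, $c$ and $C$ are positive constants that depend only on $q$ and $\kappa$ and may change from line to line. In particular, $\tau$ may grow with $p$, as it typically does in MCMC.

We first examine the plug-in estimator. For $n=ab$, let $\hat\Sigma^{\mathrm{BM}}_b$ be the usual BM estimator with $a$ batches of size $b$. For an integer $r$ dividing $b$ and $c_0\in[0,1)$, the lugsail BM estimator of \citet{vf} is
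\[
\hat\Sigma_L=\frac{\hat\Sigma^{\mathrm{BM}}_b-c_0\hat\Sigma^{\mathrm{BM}}_{b/r}}{1-c_0}.
\]
Let $\widehat{\ESS}_L$ be computed from $\hat\Sigma_L$ and the sample covariance matrix. All proofs are in the appendix.

\begin{proposition}\label{prop:plugin}
Fix $q<\infty$, $r$, and $c_0$. Let $Y_t=\xi_t+\epsilon\xi_{t-b}$, where the $\xi_t$ are independent $N_p(0,I)$ and $0\le\epsilon\le b^{-q}/4$. If $p\to\infty$, $b\to\infty$, and $pb/n\to0$, then
\[
\log\frac{\widehat{\ESS}_L}{\ESS}=\{2+o(1)\}\epsilon+\Big\{\frac v2+o_P(1)\Big\}\frac{pb}{n}+O_P\bigg(\sqrt{\frac{b}{np}}\bigg),
\qquad v=\frac1r+\frac{r-1}{r(1-c_0)^2}.
\]
\end{proposition}

These processes satisfy Assumption~\ref{ass} with $\tau=1$ when $b<n/\log^5n$. The two systematic terms both overstate the ESS. For $\epsilon=b^{-q}/4$, their sum is at least of order $(p/n)^{q/(q+1)}$ whatever the batch size. The over lugsail setting $r=3$, $c_0=1/2$ has $v=3$, so it triples the term due to the dimension.

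\section{Multiscale lugsail estimators}

\subsection{Notation}\label{sec:notation}

From now on, batch sizes are powers of two and are measured in units of $\tau$ observations. Set
\[
\eta=\max\bigg\{\frac1{\log N},\Big(\frac{p\log^2N}{N}\Big)^{1/4}\bigg\},\qquad
K=\Big\lceil\frac{\log N}{\eta}\Big\rceil,\qquad J=\lceil\log N\rceil .
\]
Let $b_0$ be the smallest power of two with $b_0\ge4/\eta$, and $\ell$ the largest with $\ell\le N/(16K^2)$.

Take $16K^2$ consecutive segments of $\ell\tau$ observations, discard every second one, and arrange the rest in pairs. The termwise difference of a pair, divided by $\sqrt2$, is called a \emph{stream}. The $4K^2$ streams have mean zero and are nearly independent. From them form the following disjoint groups:
\begin{itemize}
\item pilot groups $\mathcal P_1,\dots,\mathcal P_K$, each with $K$ streams;
\item a main group $\I_0$ with $K^2$ streams;
\item groups $\I_1,\dots,\I_J$, where $\I_i$ has $\lfloor K^2/i^2\rfloor$ streams.
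\end{itemize}

For a batch of size $b$ in a stream, let $Z$ be the sum of its $b\tau$ terms divided by $\sqrt{b\tau}$. For a group $\I$, let $\hat\Sigma_b(\I)$ be the average of $ZZ^T$ over the nonoverlapping batches of size $b$ in $\I$. The zero lugsail estimator is
\[
\tilde\Sigma_b(\I)=2\hat\Sigma_b(\I)-\hat\Sigma_{b/2}(\I).
\]
Its lag window is the flat-top window of \citet{pr}.

\subsection{The estimator}

The pilot is the harmonic mean
\[
S=\bigg\{\frac1K\sum_{k=1}^K\hat\Sigma_{b_0}(\mathcal P_k)^{-1}\bigg\}^{-1}.
\]
Averaging within groups protects against small eigenvalues, and averaging the inverses protects against large ones. Harmonic means of Wishart matrices have been studied by \citet{lll}.

With $D=S^{-1}\Sigma-I$, we aim to estimate the terms of
\[
\log|\Sigma|=\log|S|+\tr D+\sum_{j\ge2}\frac{(-1)^{j-1}}{j}\tr D^j .
\]
For $i=1,\dots,J$, resolve $D$ into scales by setting
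\[
\hat D_{i,0}=S^{-1}\tilde\Sigma_{b_0}(\I_i)-I,\qquad
\hat D_{i,l}=S^{-1}\big\{\tilde\Sigma_{2^lb_0}(\I_i)-\tilde\Sigma_{2^{l-1}b_0}(\I_i)\big\},\quad l\ge1 .
\]
For a batch size $b=2^L$, the estimator of $p^{-1}\log|\Sigma|$ is
\begin{equation}\label{eq:est}
\begin{split}
\hat\psi_\Sigma={}&\frac1p\log|S|+\frac1p\tr\big\{S^{-1}\tilde\Sigma_b(\I_0)-I\big\}\\
&+\frac1p\sum_{j=2}^J\frac{(-1)^{j-1}}{j}\sum_{\substack{l_1,\dots,l_j\ge0\\ l_1+\dots+l_j\le L}}\tr\big(\hat D_{1,l_1}\cdots\hat D_{j,l_j}\big).
\end{split}
\end{equation}
Define $\hat\psi_\Lambda$ in the same way, replacing each $\hat\Sigma_{b'}(\I)$, whatever $b'$, by the average $\hat\Lambda(\I)$ of the outer products of the individual terms in $\I$. Finally, set
\[
\hat\theta=\hat\psi_\Sigma-\hat\psi_\Lambda,\qquad \widehat{\ESS}=ne^{-\hat\theta},
\]
with $\hat\theta=0$ if a pilot matrix is singular. Like $\theta$, the estimator is affine invariant.

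For $q<\infty$, let $b$ be the smallest power of two with $b\ge(Np)^{1/(2q+1)}$. For $q=\infty$, take the smallest with $b\ge2\log N$ if $p\le N/\log^6N$, and otherwise use the value for $q=2$. Define
\[
e_q=(Np)^{-q/(2q+1)}\quad(q<\infty),\qquad e_\infty=\Big(\frac{\log N}{Np}\Big)^{1/2}.
\]

\begin{theorem}\label{thm:upper}
There are constants $c$ and $C$ such that, if Assumption~\ref{ass} holds and $p\le cN/\log^2N$, then for all $x>0$,
\[
\Pr\big\{|\hat\theta-\theta|>x\,(N^{-1/2}+e_q)\big\}\le\frac{C}{x^2}+\frac{C\log^4N}{N}.
\]
If in addition $\{Y_t\}$ is Gaussian and $p\le N/\log^6N$, the term $N^{-1/2}$ may be deleted.
\end{theorem}

\begin{remark}
When $q<\infty$ and $p$ is much larger than $N^{q/(q+1)}$, there are fewer batches of size $b$ than dimensions, and $\tilde\Sigma_b(\I_0)$ has determinant zero. This does no harm, since \eqref{eq:est} inverts only the pilot. For the same reason, the lugsail estimators need no correction for negative eigenvalues.
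\end{remark}

\section{Minimax rates}

The next theorem shows that both terms in Theorem~\ref{thm:upper} are necessary, and that its range of dimensions can be extended by at most a multiple of $\log^2N$.

\begin{theorem}\label{thm:lower}
Fix $q\in(1,\infty]$, and let $\kappa$ and $N$ exceed constants depending only on $q$. For every $\tau$ and every estimator $T$ based on $Y_1,\dots,Y_n$, each of the following holds for some process satisfying Assumption~\ref{ass}.
\begin{enumerate}[(a)]
\item If $p\le N$, then $\Pr(|T-\theta|\ge c\,e_q)\ge1/4$.
\item For any $p$, $\Pr(|T-\theta|\ge cN^{-1/2})\ge1/4$.
\item If $p\ge CN$, then $\Pr(|T-\theta|\ge c)\ge1/4$.
\end{enumerate}
In (a) the process is Gaussian. In (b) and (c) it is a reversible, uniformly ergodic Markov chain with a normal target.
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give Table~\ref{tab:rates}. In particular, over reversible chains that satisfy Assumption~\ref{ass} with $q=\infty$, the minimax relative error is of order $\sqrt{\tau/n}$ for all
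\[
\log N\le p\le cN/\log^2N .
\]
It does not depend on the dimension anywhere in this range.

\section{Confidence regions}

The other main use of $\Sigma$ is the confidence ellipsoid for $\mu$. In high dimensions its coverage is sensitive to relative errors of order $p^{-1/2}$ in the critical value. The linear term of \eqref{eq:est} is accurate enough to supply that value.

Let $\delta=\max\{(\log N)^{-1/2},(p\log^2N/N)^{1/2}\}$. Compute $S$ and $\tilde\Sigma_b(\I_0)$ from the first $\lfloor\delta n\rfloor$ observations, with the tuning for that run length. Let $\ell'$ be the largest power of two with $\ell'\le N/\log N$. From the remaining observations take as many blocks of length $\ell'\tau$ as fit, discarding $\lceil n/\log^2N\rceil$ observations before each block. Let $\hat\mu$ be the mean of the $n'$ observations in these blocks. With $z_\alpha$ the upper $\alpha$ point of the standard normal distribution, define
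\[
\mathcal C=\Big\{x:\ n'(\hat\mu-x)^TS^{-1}(\hat\mu-x)\le\tr\{S^{-1}\tilde\Sigma_b(\I_0)\}+z_\alpha\sqrt{2p}\Big\}.
\]
Centering a quadratic form by an estimated trace goes back to \citet{bs}, for independent data.

\begin{theorem}\label{thm:region}
Let Assumption~\ref{ass} hold with $q$ and $\kappa$ fixed, and suppose $p\to\infty$ and $p\log^2N/N\to0$. Then $\Pr(\mu\in\mathcal C)\to1-\alpha$. Further, $\mathcal C-\hat\mu$ lies between $1-o_P(1)$ and $1+o_P(1)$ times the ellipsoid $\{x:n\,x^T\Sigma^{-1}x\le\chi^2_{p,1-\alpha}\}$ that would be used if $\Sigma$ were known.
\end{theorem}

\section{Practical considerations}

The sum in \eqref{eq:est} need not be enumerated. Let $G_{j,k}$ be the sum of $\hat D_{1,l_1}\cdots\hat D_{j,l_j}$ over $l_1+\dots+l_j=k$. Then $G_{1,k}=\hat D_{1,k}$ and
\[
G_{j,k}=\sum_{l=0}^kG_{j-1,k-l}\hat D_{j,l}.
\]
The estimator therefore costs $O(np^2+p^3\log^3N)$ operations. The first term is the cost of the sample covariance matrix, which the plug-in estimator also requires.

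The time scale $\tau$ is a tuning parameter, and only an upper bound for it is needed. Suppose the estimator is run with $\tilde\tau=2^k\tau$ and $\tilde N=n/\tilde\tau$, where $\tilde N$ is large and $p\le\tilde N/\log^6\tilde N$. By Lemma~\ref{lem:bm}(a) below, Assumption~\ref{ass} holds at the scale $\tilde\tau$ with a larger $\kappa$. The term $N^{-1/2}$ enters the proof only through Lemma~\ref{lem:bm}(c), which can still be applied at the true scale. For $q=\infty$ this gives
\[
\hat\theta-\theta=O_P\bigg(\sqrt{\frac{\tau}{n}}+\sqrt{\frac{\tilde\tau\log n}{np}}\bigg).
\]
Within the stated range of $p$, overstating $\tau$ by a factor as large as $p/\log n$ leaves the rate unchanged. The plug-in bias in Proposition~\ref{prop:plugin}, in contrast, grows in proportion to the batch size.

\section{Examples}

We verify Assumption~\ref{ass} in two settings like those simulated by \citet{vf}, now with $p$ growing.

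\subsection{Time series example}

Let $Y_t=\Phi Y_{t-1}+\epsilon_t$ be a stationary Gaussian vector autoregression. Suppose $\Lambda^{-1/2}\Phi\Lambda^{1/2}$ is symmetric with eigenvalues in $[0,e^{-1/\tau}]$. This covers $\Phi=0.95I$ with $\tau=20$, and it allows fast and slow directions together.

After a linear map, the coordinates are independent autoregressions with nonnegative autocovariances. Hence (a) holds with $q=\infty$ and (b) with $\kappa=3^{1/4}$. Pinsker's inequality for the pair $(Y_0,Y_s)$ gives $\beta(s)\le\sqrt p\,e^{-s/\tau}$ for $s\ge\tau$, so (c) holds for large $N\ge p$. For $p\le N/\log^6N$, the relative error of $\widehat{\ESS}$ is $O_P\{\sqrt{\tau\log N/(np)}\}$.

\subsection{Log-concave posteriors}

Let the target density be $f\propto e^{-U}$ with $mI\preceq\nabla^2U\preceq MI$, as in Bayesian logistic regression with a normal prior, and let $M/m$ stay bounded. Let $\{Y_t\}$ be the stationary random walk Metropolis chain with $N_p\{0,I/(Mp)\}$ increments. It is a positive reversible chain with spectral gap $\gamma$ at least a universal multiple of $m/(Mp)$ \citep{alpw}. So (a) holds with $q=\infty$ and $\tau$ of order $p$.

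Projections of $f$ are log-concave and hence have bounded kurtosis, which is the first part of (b). The Cram\'er--Rao inequality gives $\Lambda\succeq I/M$, and the Dirichlet form $\mathcal E$ of $x\mapsto u^Tx$ is at most $\|u\|^2/(2Mp)$. Jensen's inequality for the spectral measure then gives
\[
u^T\Sigma u\ge\frac{2(u^T\Lambda u)^2}{\mathcal E}-u^T\Lambda u\ge(4p-1)\,u^T\Lambda u .
\]
The second part of (b) now follows from Minkowski's inequality.

The rejection probability is at most $1-\gamma$ almost everywhere. The accepted part of a move from $x$ has density at most $\{Mp/(2\pi)\}^{p/2}/f(x)$ relative to the target. Conditioning on the time of the first acceptance and integrating over $x$ yields
\[
\beta(s)\le(1-\gamma)^{s-1}\big\{1+s\,(2\sqrt p\,M/m)^{p/2}\big\}.
\]
Thus (c) holds for large $N$ if $p\le N/\log^7N$. The relative error of $\widehat{\ESS}$ is then $O_P\{\sqrt{(p+\log n)/n}\}$.

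\section{Discussion}

The ESS can be estimated far more accurately than the matrix that defines it. The log-determinant averages over $p$ directions, so long batches add little variance, and the multiscale correction removes the nonlinear bias that long batches would otherwise cause. The zero lugsail window is what lets the correction use the full mixing order $q$.

Some questions remain. We do not know the minimax rate for $p$ between $cN/\log^2N$ and $CN$. Assumption~\ref{ass}(a) uses maximal correlations, which are more restrictive than the $\alpha$-mixing coefficients of \citet{vf}, so chains that are only polynomially ergodic are not covered in general. Finally, our sample splitting was chosen to make the proofs transparent, and it is wasteful in constants. We have not studied the estimator by simulation, and a version for routine use should probably reuse the groups.

\appendix
\section*{Appendix}

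\section{Batch means calculations}

In this section the streams are independent stretches of a centered stationary process satisfying Assumption~\ref{ass}(a) and (b), and the coordinates are such that $\Sigma\preceq2I$. Consider a group containing $N'\tau$ terms in all. Write $\Sigma_b=\E ZZ^T$ for a batch of size $b$, and $W_b=\hat\Sigma_b-\Sigma_b$. Let $\chi=0$ if the process is Gaussian and $\chi=1$ otherwise, and let $\nu=\min(q-1,1/2)/2$.

\begin{lemma}\label{lem:bm}
The following hold for all batch sizes that are powers of two.
\begin{enumerate}[(a)]
\item $\|u^TZ\|_4\le C\|u\|$, and hence $\E\|Z\|^4\le Cp^2$.
\item $\|\Sigma_b-\Sigma\|\le C/b$ and $\|2\Sigma_b-\Sigma_{b/2}-\Sigma\|\le Cb^{-q}$. For $q=\infty$, the last bound is $Ce^{-b/2}$.
\item If $\|A\|\le1$, then
\[
\|\tr A(W_{2b}-W_b)\|_2\le C\,\frac{\sqrt{pb}+\chi pb^{-\nu}}{\sqrt{N'}},\qquad
\|\tr AW_b\|_2\le C\,\frac{\sqrt{pb}+\chi p}{\sqrt{N'}} .
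\]
\item If $W$ is a linear combination of $W_b,W_{b/2},W_{b/4}$ with coefficients in $[-3,3]$, then
\[
\|\E W^2\|+\|\E(W\otimes W)\|_F\le Cpb/N'.
\]
\end{enumerate}
In coordinates with $\Lambda\preceq2I$, the matrix $\hat\Lambda-\Lambda$ has mean zero and satisfies the bounds for $W_b$ in (c) and (d) with $b=1$.
\end{lemma}

\begin{proof}
When $q=\infty$ we use $q=2$, except for the last bound in (b). Functions of batches that are $h\ge2$ places apart have correlation at most $(h-1)^{-q}$, which is summable. So if $\bar\xi$ is the average of a function $\xi$ over the batches of size $b$,
\begin{equation}\label{eq:avg}
\Var(\bar\xi)\le\frac{Cb}{N'}\Var(\xi).
\end{equation}
Let $U_t$ be the normalized sum of the $t$th batch of size one, so that $\|u^TU_t\|_4\le C\|u\|$.

(a) We use the doubling argument of \citet{ibr}. For $\|u\|=1$, let $T=\sum_{t=1}^bu^TU_t$ and $m_b=\|T\|_4$. By \eqref{eq:avg}, $\E T^2\le Cb$. Let $T'$ be the same sum over $t=b+g+1,\dots,2b+g$. Then $m_{2b}\le\|T+T'\|_4+Cg$ and $\E T^2T'^2\le Cb^2+g^{-q}m_b^4$. By the Cauchy--Schwarz inequality,
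\[
\E(T+T')^4\le2m_b^4+14m_b^2(\E T^2T'^2)^{1/2}\le3m_b^4+Cb^2
\]
for a large enough constant $g$. Hence $m_{2b}\le3^{1/4}m_b+C\sqrt b$. Since $3^{1/4}<\sqrt2$, it follows that $m_b\le C\sqrt b$.

(b) Let $Q(h)$ be the lag-$h$ covariance of the normalized batches of size $b/2$. Then $\Sigma=\sum_hQ(h)$ and $2\Sigma_b-\Sigma_{b/2}=\sum_{|h|\le1}Q(h)$. For $|h|\ge2$ we have $\|Q(h)\|\le C\rho\{(|h|-1)b\tau/2\}$, and summing gives the lugsail bounds. In turn,
\[
b\|\Sigma_b-\Sigma\|\le(b/2)\|\Sigma_{b/2}-\Sigma\|+Cb^{1-q}.
\]
Summing over powers of two gives the first bound.

(c) We may take $A$ symmetric. Then $\tr A(\hat\Sigma_{2b}-\hat\Sigma_b)$ is the average of $V^TAV'/b$ over the batches of size $2b$, where $V$ and $V'$ are the sums of the $U_t$ over the two halves of the batch. Moving outward from the midpoint, cut each half into pieces of lengths $1,1,2,4,\dots,b/2$. Let $X$ and $X'$ be the sums over pieces of lengths $d$ and $d'$ on opposite sides. Their maximal correlation is at most $\max(d,d')^{-q}$.

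Now $(X^TAX')^2$ is the Frobenius inner product of $XX^T$ and $AX'X'^TA$. Bound the covariance entry by entry, and use the Cauchy--Schwarz inequality and (a). This gives
\begin{align*}
\E(X^TAX')^2&\le\tr\{\E(XX^T)A\,\E(X'X'^T)A\}+\max(d,d')^{-q}\big(\E\|X\|^4\,\E\|X'\|^4\big)^{1/2}\\
&\le Cdd'\{p+p^2\max(d,d')^{-1-2\nu}\}.
\end{align*}
Summing the square roots over all pairs of pieces gives $\|V^TAV'\|_2\le C(b\sqrt p+pb^{1/2-\nu})$. In the Gaussian case, all covariance blocks of $(V,V')$ have norm at most $Cb$, so Isserlis' formula gives $\Var(V^TAV')\le Cpb^2$. The first bound now follows from \eqref{eq:avg}. Also $\Var(U_1^TAU_1)\le C(p+\chi p^2)$, which gives the second bound for $b=1$. Adding the increments gives it for all $b$.

(d) The matrix $W$ is the centered average, over batches of size $b$, of a matrix $H$. This $H$ is a combination of at most seven matrices $ZZ^T$ with bounded coefficients. By \eqref{eq:avg}, for any fixed $A$,
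\begin{equation}\label{eq:dom}
\E(\tr AW)^2\le\frac{Cb}{N'}\E(\tr AH)^2 .
\end{equation}
With (a), this gives $\E(w^TWu)^2\le Cb/N'$ for unit vectors $u$ and $w$. Summing over an orthonormal basis of vectors $w$ bounds $\|\E W^2\|$.

Let primes denote independent copies. Applying \eqref{eq:dom} twice, conditionally, gives
\[
\|\E(W\otimes W)\|_F^2=\E(\tr WW')^2\le(Cb/N')^2\,\E(\tr HH')^2 .
\]
The last expectation is at most $Cp^2$, because $\E(Z^TZ')^4\le C\E\|Z\|^4\le Cp^2$ for independent normalized batches of any sizes.

For $\hat\Lambda$, note that $\sum_s\rho(s)\le C\tau$. So \eqref{eq:avg} holds with $b=1$ for averages over individual terms. The arguments for $W_1$ then apply, using the first inequality of Assumption~\ref{ass}(b).
\end{proof}

\begin{lemma}\label{lem:trace}
Let $k\ge2$, let $W_1,\dots,W_k$ be independent square integrable random matrices, and let $A_1,\dots,A_k$ be fixed. Then
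\[
\|\tr(W_1A_1\cdots W_kA_k)\|_2\le\prod_{i=1}^k\|\E(W_i\otimes W_i)\|_F^{1/2}\,\|A_i\| .
\]
\end{lemma}

\begin{proof}
Since $(\tr X)^2=\tr(X\otimes X)$, the square of the left side is $\tr(B_1\cdots B_k)$, where $B_i=\E(W_i\otimes W_i)(A_i\otimes A_i)$. For $k\ge2$, this is at most $\prod_i\|B_i\|_F$.
\end{proof}

\section{Proof of Proposition~\ref{prop:plugin}}

Let $\Pi_b$ be the projection onto the vectors in $\mathbb R^n$ that sum to zero and are constant on batches of length $b$. Set
\[
B_0=\frac1{1-c_0}\Big(\frac{\Pi_b}{a-1}-\frac{c_0\Pi_{b/r}}{ra-1}\Big).
\]
The projections are nested, so $\tr B_0=1$, $\|B_0\|=O(1/a)$, and $\tr B_0^2\sim v/a$.

Write the data matrix as $F\Xi$, where $\Xi$ is an $(n+b)\times p$ standard normal matrix and $F$ is the moving average filter. Then $\hat\Sigma_L=\Xi^TB\Xi$ with $B=F^TB_0F$. The matrix $FF^T$ has entries $1+\epsilon^2$ on the diagonal, $\epsilon$ at lag $b$, and zero elsewhere. Both projections have entries $-1/n$ at lag $b$. Hence
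\[
\tr B=1+\epsilon^2+O(\epsilon/a),\qquad\|B\|=O(1/a),\qquad\tr B^2\sim v/a .
\]

Let $G=\hat\Sigma_L-(\tr B)I$. Bernstein's inequality for Gaussian quadratic forms, applied over a net of the unit sphere, gives $\|G\|=O_P(\sqrt{p/a})=o_P(1)$. Direct calculation gives $\Var(\tr G)=2p\tr B^2$ and $\E\tr G^2=p(p+1)\tr B^2$. Entries of $G$ with disjoint index pairs are independent, and their fourth moments are $O\{(\tr B^2)^2\}$. So $\Var(\tr G^2)=O\{p^3(\tr B^2)^2\}$, and $\tr G^2$ is asymptotically equal to its mean. A second-order expansion of the logarithm yields
\[
\frac1p\log|\hat\Sigma_L|=O(\epsilon^2+\epsilon/a)+O_P\{(ap)^{-1/2}\}-\Big\{\frac v2+o_P(1)\Big\}\frac pa .
\]
The same argument applies to the sample covariance matrix, with $n$ in place of $a$ and $v=1$. Finally, $\theta=\log\{(1+\epsilon)^2/(1+\epsilon^2)\}=2\epsilon+O(\epsilon^2)$. Combining the three expressions proves the result. \qed

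\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

By taking $c$ small, we may assume that $N$ is large and $\eta$ is small. Since $K\le\log^2N+1$, we have $\ell\ge N/(32K^2)\ge N/\log^5N$. In particular, every batch size used is at most $bb_0\le16N^{2/3}\log N\le\ell$.

The joint law of the retained segments is within total variation distance
\[
8K^2\beta(\ell\tau)\le C\log^4N/N
\]
of the product of their laws. We therefore assume that they are independent. Each stream is then a stretch of $(Y_t-Y_t')/\sqrt2$, where $\{Y'_t\}$ is an independent copy of $\{Y_t\}$. This process is centered, has the same autocovariances as $\{Y_t\}$, and satisfies Assumption~\ref{ass}(b) with $\sqrt2\kappa$. It satisfies (a), because the maximal correlation coefficient of a pair of independent processes is the larger of their two coefficients \citep[see][Section 5]{bra}. It is Gaussian if $\{Y_t\}$ is.

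We treat $\hat\psi_\Sigma$. The last statement of Lemma~\ref{lem:bm} supplies the same inputs for $\hat\psi_\Lambda$.

\begin{lemma}\label{lem:pilot}
With probability at least $1-1/N$, the pilot exists and $\|S^{-1/2}\Sigma S^{-1/2}-I\|\le C\eta$.
\end{lemma}

\begin{proof}
We use the matrix Bernstein inequality \citep[Theorem 1.4]{tro}. Let $X_1,\dots,X_K$ be independent, centered, symmetric $p\times p$ matrices with $X_k\preceq2I$ and $\|\E X_k^2\|\le\sigma^2$. Then the largest eigenvalue of their average exceeds $t$ with probability at most
\[
p\exp\{-Kt^2/(2\sigma^2+4t/3)\}.
\]
If $\sigma^2\le C\eta$ and $t$ is a large enough multiple of $\eta$, this is at most $pN^{-3}$.

By Lemma~\ref{lem:bm}(b), $(1-C\eta)\Sigma\preceq\Sigma_{b_0}\preceq(1+C\eta)\Sigma$. Choose coordinates with $\Sigma_{b_0}=I$. The estimator $\hat\Sigma_{b_0}$ from a single stream is positive-semidefinite with mean $I$. By Lemma~\ref{lem:bm}(d),
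\[
\|\E(\hat\Sigma_{b_0}-I)^2\|\le\frac{Cpb_0}{\ell}\le\frac{Cp\log^2N}{\eta^3N}\le C\eta .
\]
Apply the Bernstein inequality to $I-\hat\Sigma_{b_0}$ over the streams in $\mathcal P_k$. It shows that $A_k=\hat\Sigma_{b_0}(\mathcal P_k)\succeq(1-t)I$, except with probability $pN^{-3}$. If this holds for every $k$, then $S^{-1}\preceq(1-t)^{-1}I$.

For the other direction, let $\phi(x)=2-x$ for $0\le x\le1$ and $\phi(x)=1/x$ for $x>1$. Then
\[
2-x\le\phi(x)\le1/x,\qquad0\le\phi(x)\le2,\qquad|\phi(x)-1|\le|x-1| .
\]
So $\E\phi(A_k)\succeq I$. Further, $X_k=\E\phi(A_k)-\phi(A_k)$ satisfies $X_k\preceq2I$ and $\E X_k^2\preceq\E(A_k-I)^2\preceq C\eta I$. Except with probability $pN^{-3}$,
\[
S^{-1}\succeq\frac1K\sum_{k=1}^K\phi(A_k)\succeq(1-t)I .
\]
The total exceptional probability is at most $(K+1)pN^{-3}\le1/N$.
\end{proof}

Condition on the pilot groups, and suppose the event in Lemma~\ref{lem:pilot} occurs. The error $\hat\psi_\Sigma-p^{-1}\log|\Sigma|$ is affine invariant, so we choose coordinates with $S=I$. Then $D=\Sigma-I$ satisfies $\|D\|\le C\eta\le1/e$, and Lemma~\ref{lem:bm} applies. The group $\I_0$ has $N'\ge N/32$, and $\I_i$ has $N'\ge N/(64i^2)$.

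Let $D_l=\E\hat D_{i,l}$, which does not depend on $i$. Its expression in terms of the matrices $\Sigma_{b'}$ defines it for every $l\ge0$. Let $W_{i,l}=\hat D_{i,l}-D_l$. Parts (b), (c), and (d) of Lemma~\ref{lem:bm} give, respectively,
\begin{gather}
\sum_{l\ge0}D_l=D,\qquad\|D_l\|\le C\eta\,2^{-ql},\label{eq:signal}\\
\frac1p\|\tr AW_{i,l}\|_2\le Ci\,\|A\|\bigg\{\Big(\frac{2^lb_0}{Np}\Big)^{1/2}+\frac{\chi2^{-\nu l}}{\sqrt N}\bigg\},\label{eq:lin}\\
\|\E(W_{i,l}\otimes W_{i,l})\|_F^{1/2}\le Ci\Big(\frac{p\,2^lb_0}{N}\Big)^{1/2}\le C\eta^{3/2}2^{l/2}.\label{eq:hs}
\end{gather}
The last step uses $i\le J$, $b_0\le8/\eta$, and $p\log^2N/N\le\eta^4$.

Suppose first that $q<\infty$. Set $\epsilon=C_1\eta$, where the constant $C_1$ is large enough for the geometric series below to converge. Then take $c$ small enough that $\epsilon\le1/10$. Write $l_+=l_1+\dots+l_j$, and note that $\sum_{l\ge0}2^{-\epsilon l}\le2/\epsilon$. The error has four parts.

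\emph{The linear term.} By Lemma~\ref{lem:bm}(b) and (c),
\[
\frac1p\big\|\tr\{\tilde\Sigma_b(\I_0)-\Sigma\}\big\|_2\le C\bigg\{b^{-q}+\Big(\frac b{Np}\Big)^{1/2}+\frac{\chi}{\sqrt N}\bigg\}.
\]

\emph{The omitted terms.} The terms with $j>J$ in the expansion of $p^{-1}\log|\Sigma|$ total at most $\sum_{j>J}e^{-j}\le C/N$. For the others, $\tr D^j$ is the sum of $\tr(D_{l_1}\cdots D_{l_j})$ over all $l_1,\dots,l_j\ge0$. The groups are independent, so \eqref{eq:est} estimates each product with $l_+\le L$ without bias. By \eqref{eq:signal}, the remaining products contribute at most
\begin{equation}\label{eq:omit}
\sum_{j\ge2}(C\eta)^j\sum_{l_+>L}2^{-ql_+}\le b^{-q+\epsilon}\sum_{j\ge2}\Big(\frac{2C\eta}{\epsilon}\Big)^j\le Cb^{-q+\epsilon}.
\end{equation}

\emph{Products with one random factor.} Substitute $\hat D_{i,l}=D_l+W_{i,l}$ in \eqref{eq:est} and expand. A product with exactly one factor $W_{i,l}$ has the form $\tr AW_{i,l}$, where $A$ is a product of $j-1$ of the matrices $D_{l'}$. Sum \eqref{eq:lin} over $l\le L$, over the other indices using \eqref{eq:signal}, and over $i\le j$. The $L^2$ norm of the total is at most
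\[
C\sum_{j\ge2}j^2(C\eta)^{j-1}\bigg\{\Big(\frac{bb_0}{Np}\Big)^{1/2}+\frac\chi{\sqrt N}\bigg\}
\le C\bigg\{\Big(\frac{b}{Np}\Big)^{1/2}+\frac\chi{\sqrt N}\bigg\}.
\]

\emph{Products with two or more random factors.} Fix $j$, the indices $l_1,\dots,l_j$, and the positions of the random factors. Apply Lemma~\ref{lem:trace}. Use the first bound in \eqref{eq:hs} for one random factor, the second bound for the other random factors, and \eqref{eq:signal} for the rest. After division by $p$, the $L^2$ norm is at most
\[
\frac{Cj}{p}\Big(\frac{pb_0}{N}\Big)^{1/2}\eta^{1/2}(C\eta)^{j-1}2^{l_+/2}\le\frac{Cj}{\sqrt{Np}}(C\eta)^{j-1}2^{l_+/2}.
\]
Summing over $l_j$ first shows that
\[
\sum_{l_+\le L}2^{l_+/2}\le4\sqrt b\;\#\{(l_1,\dots,l_{j-1}):l_1+\dots+l_{j-1}\le L\}\le4b^{1/2+\epsilon}(2/\epsilon)^{j-1}.
\]
There are at most $2^j$ choices of positions. So these products contribute at most
\[
Cb^{\epsilon}\Big(\frac b{Np}\Big)^{1/2}\sum_{j\ge2}j\Big(\frac{4C\eta}{\epsilon}\Big)^{j-1}\le Cb^{\epsilon}\Big(\frac b{Np}\Big)^{1/2}.
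\]

Since $1/N\le(Np)^{-1/2}$, the four parts give, conditionally on the pilot,
\begin{equation}\label{eq:master}
\Big\|\hat\psi_\Sigma-\frac1p\log|\Sigma|\Big\|_2\le\frac{C\chi}{\sqrt N}+Cb^{\epsilon}\bigg\{b^{-q}+\Big(\frac b{Np}\Big)^{1/2}\bigg\}.
\end{equation}
For our choice of $b$, the expression in braces is at most $Ce_q$. If $p\le N/\log^6N$, then $\eta=1/\log N$ and $b^\epsilon\le e^{C_1}$. Otherwise,
\[
b^\epsilon e_q\le N^{1/10}(N^2/\log^6N)^{-1/3}\le CN^{-1/2}.
\]

Now let $q=\infty$. If $p>N/\log^6N$, the result for $q=2$ gives the bound $CN^{-1/2}$. If $p\le N/\log^6N$, then $b\ge2\log N$ and $b_0\ge4\log N$. By Lemma~\ref{lem:bm}(b), the bias of the linear term is at most $C/N$, and $\sum_{l\ge1}\|D_l\|\le C/N$. Every omitted product with $j\le J$ has some $l_i\ge1$. So \eqref{eq:omit} may be replaced by $\sum_{j\ge2}j(C/N)(C\eta)^{j-1}\le C/N$. The other bounds are those for $q=2$. Hence \eqref{eq:master} holds without the term $b^{-q}$, and its right side is at most $C(\chi N^{-1/2}+e_\infty)$.

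The theorem follows from Chebyshev's inequality for $\hat\psi_\Sigma$ and $\hat\psi_\Lambda$, after adding the exceptional probabilities for the two pilots and for the independence of the segments. \qed

\section{Proof of Theorem~\ref{thm:lower}}

We use Le Cam's method. Suppose two laws for the data are within total variation distance $1/2$, and their values of $\theta$ differ by $2d$. Then every estimator errs by at least $d$ with probability at least $1/4$ under one of them. The same is true for two mixtures, each over processes with a common $\theta$. By Pinsker's inequality, a Kullback--Leibler divergence of at most $1/2$ suffices.

(a) For $q<\infty$, let $k=\lceil(Np)^{1/(2q+1)}\rceil$ and $\epsilon=k^{-q}$. For $q=\infty$, let $k=\lfloor(\log N)/4\rfloor$ and $\epsilon=\{k/(Np)\}^{1/2}$, so that $\epsilon\le e^{-k}$. Put $h=k\tau\ge2$. We compare standard Gaussian white noise, which has $\theta=0$, with the Gaussian process having
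\[
R(s)=\Big\{1(s=0)+\frac\epsilon h\Big(1-\frac{|s|}h\Big)_+\Big\}I .
\]
For the latter, $\theta=\log\{(1+\epsilon)/(1+\epsilon/h)\}\ge\epsilon/4\ge c\,e_q$.

Over any time interval, each coordinate has covariance matrix $I+E$ with $0\preceq E\preceq\epsilon I$. So linear functions of the past and of the future have correlation at most $\epsilon$. For Gaussian processes, the maximal correlation equals the supremum over linear functions \citep{kr}. Hence $\rho(s)\le\epsilon$ for $s\ge1$. Also $\rho(s)=\beta(s)=0$ for $s\ge h$, and $k\le2N^{2/3}$. This verifies Assumption~\ref{ass}(a) and (c). Part (b) holds with $\kappa=3^{1/4}$, since $\Sigma=(1+\epsilon)I$.

For the $n\times n$ matrix $E$, the divergence from white noise is
\[
\frac p2\big(\tr E-\log|I+E|\big)\le\frac p4\|E\|_F^2\le\frac{pn\epsilon^2}{4h}=\frac{Np\,\epsilon^2}{4k}\le\frac14 .
\]

(b) Let $\lambda_0=q$, or $\lambda_0=1$ if $q=\infty$. For $\lambda\in[\lambda_0,\lambda_0+1]$, consider the chain that is redrawn from $N_p(0,I)$ with probability $\gamma(\lambda)=1-e^{-\lambda/\tau}$ at each step, and otherwise stays put. It is reversible, and $\rho(s)$ and $\beta(s)$ are at most $e^{-\lambda_0s/\tau}$. This gives Assumption~\ref{ass}(a) and (c). Further, $\Lambda=I$ and
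\[
\Sigma=\coth\Big(\frac{\lambda}{2\tau}\Big)I\succeq\frac{2\tau}{\lambda_0+1}\Lambda .
\]
Minkowski's inequality gives Assumption~\ref{ass}(b), with $\kappa$ depending only on $q$.

Here $\theta=\vartheta(\lambda)=\log\coth\{\lambda/(2\tau)\}$, and
\[
-\vartheta'(\lambda)=\frac1{\tau\sinh(\lambda/\tau)}\ge\frac1{\sinh(\lambda_0+1)} .
\]
Compare $\lambda_0+d$ with $\lambda_0$. The divergence between the paths is at most that between the redraw indicators, which is at most
\[
\frac{n(d/\tau)^2}{\gamma(\lambda_0)\{1-\gamma(\lambda_0)\}}\le CNd^2 .
\]
Taking $d=cN^{-1/2}$ proves (b).

(c) Let $p_1=\lceil p/2\rceil$ and $p_2=p-p_1$. We define two chains $(X_t,X_t')$ on $\mathbb R^{p_1}\times\mathbb R^{p_2}$ with target $N_p(0,I)$. In both, $X_t$ is redrawn with probability $\gamma(\lambda_0+1)$ at each step, and $X_t'$ can change only when $X_t$ does. In the first chain, $X_t'$ is then always redrawn. In the second, it is redrawn with probability $\gamma(\lambda_0)/\gamma(\lambda_0+1)$.

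Both chains are reversible, and both regenerate completely with probability at least $\gamma(\lambda_0)$ at each step. They satisfy Assumption~\ref{ass} as in (b). Their values of $\theta$ differ by
\[
\frac{p_2}{p}\{\vartheta(\lambda_0)-\vartheta(\lambda_0+1)\}\ge c .
\]
For a $p_2\times p_1$ matrix $M$, let $Y_t=(X_t,X_t'+MX_t)$. This map is linear and invertible, so it preserves $\theta$, reversibility, and Assumption~\ref{ass}. Now give $M$ independent $N(0,\sigma^2)$ entries.

The path of $X_t$ has the same law under both chains. Let $x_1,\dots,x_k$ be its distinct values. Then $\E k\le1+(\lambda_0+1)N$, so $\Pr(k>p_1)\le1/4$ when $p\ge CN$. If $k\le p_1$, the $x_i$ are almost surely linearly independent. Given them, $(Mx_1,\dots,Mx_k)$ is a nondegenerate normal vector with covariance proportional to $\sigma^2$. The path of $X_t'$ is constant between the jumps of $X_t$, so adding it only translates this vector. The effect of any fixed translation vanishes in total variation as $\sigma\to\infty$. By dominated convergence, the two mixtures are within total variation distance $1/2$ for large $\sigma$. \qed

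\section{Proof of Theorem~\ref{thm:region}}

We have $\delta\to0$ and $p\log^2(\delta N)/(\delta N)\to0$, so the value of $\eta$ for the initial stretch tends to zero. The number $H$ of blocks is of order $\log N$, and $n'/n\to1$. All gaps between the segments and blocks used exceed $n/\log^5N$ for large $N$. As in Appendix~\ref{app:upper}, we may assume that these segments and blocks are independent.

Condition on the pilot and choose coordinates with $S=I$. By Lemma~\ref{lem:pilot}, we may assume $\|\Sigma-I\|\to0$. By Lemma~\ref{lem:bm}(b) and (c),
\begin{equation}\label{eq:crit}
\tr\tilde\Sigma_b(\I_0)-\tr\Sigma=O_P\big[p\{(\delta N)^{-1/2}+(\delta Np)^{-1/3}\}\big]=o_P(\sqrt p).
\end{equation}

Let $Z_1,\dots,Z_H$ be the normalized sums of $Y_t-\mu$ over the blocks, and let $V=\Sigma_{\ell'}$ be their covariance. Then
\[
n'\|\hat\mu-\mu\|^2=\frac1H\sum_h\|Z_h\|^2+\frac2H\sum_{h<h'}Z_h^TZ_{h'} .
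\]
Apply Lemma~\ref{lem:bm} to $\{Y_t-\mu\}$. The first term has mean $\tr\Sigma+O(p/\ell')$ and standard deviation $O(\sqrt{p/H}+p/\sqrt N)$. It therefore equals $\tr\Sigma+o_P(\sqrt p)$.

The second term is a degenerate $U$-statistic with kernel $g(x,y)=x^Ty$ and variance $\{2+o(1)\}p$. Let $G(x,y)=\E\{g(Z_1,x)g(Z_1,y)\}=x^TVy$. By \citet[Theorem 1]{hall}, the statistic is asymptotically normal provided that
\[
\frac{\E G(Z_1,Z_2)^2+H^{-1}\E g(Z_1,Z_2)^4}{\{\E g(Z_1,Z_2)^2\}^2}\to0 .
\]
Here $\E g^2=\tr V^2\sim p$ and $\E G^2=\tr V^4\sim p$, while $\E g^4\le Cp^2$ by Lemma~\ref{lem:bm}(a). So the condition holds, and with \eqref{eq:crit} this proves the coverage statement.

Finally, the critical value defining $\mathcal C$ is $\{1+o_P(1)\}p$, and $\chi^2_{p,1-\alpha}\sim p$. Since $n'/n\to1$ and $\|\Sigma-I\|\to0$, the comparison of the two ellipsoids follows. \qed

\end{document}
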